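# ROBUST REGRESSION WITH MODIFIED COEFFICIENTS: A CRITICAL NUMBER OF OBSERVATIONS PER PARAMETER

Claude

*Autonomous unpublished manuscript*

In Huber's regression equations, the coefficients that multiply the Winsorized residuals are replaced, entry by entry, by a monotone function of themselves, such as their signs. The equations then no longer come from a minimum problem. We study them for fixed scale, i.i.d. centered sub-Gaussian coefficients and i.i.d. errors, both with bounded densities, and $p/n\to\kappa\in(0,1)$. There is an explicit critical ratio, smaller than the classical efficiency $\eta<1$ of the modification. Below it there is an asymptotically unique regular root, with the limiting error of an ordinary Huber estimate that uses $\eta n$ observations and a smaller tuning constant. From the critical ratio on, the Jacobian is asymptotically singular at every root.

**1. Introduction.** Suppose that $n$ observations depend on $p$ unknown parameters through

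$$X_i=\sum_{j=1}^p c_{ij}\theta_j+U_i .\tag{1.1}$$

With $\psi(x)=\max(-k,\min(k,x))$, the estimate of Huber (1973) solves

$$\sum_i\psi\Big(X_i-\sum_l c_{il}\theta_l\Big)\,c_{ij}=0,\qquad j=1,\dots,p.\tag{1.2}$$

The first factor is bounded but the second is not, so one wrong coefficient can dominate an equation. Huber suggests in passing that the second factor might be modified too, for instance by using ranks, and leaves open whether this is a good idea. Its simplest form is

$$\sum_i\psi\Big(X_i-\sum_l c_{il}\theta_l\Big)\,g(c_{ij})=0,\qquad j=1,\dots,p,\tag{1.3}$$

with a monotone function $g$. This may be a Winsorizing function, a centered distribution function (the population analogue of ranks), or the sign, as in Brown and Mood (1951).

For fixed $p$ and independent centered coefficients the price is familiar. The asymptotic covariance matrix is divided by

$$\eta=\operatorname{corr}^2\big(c_{ij},g(c_{ij})\big).\tag{1.4}$$

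But the main theme of Huber's paper is that $p$ should grow with $n$. We put his two ideas together and ask: *how many observations per parameter do the equations (1.3) need?*

Assume that $p/n\to\kappa\in(0,1)$, that the coefficients are i.i.d., centered and sub-Gaussian, and that they and the i.i.d. errors have bounded densities. Call a root *regular* if the limiting distribution of the singular values of the Jacobian has a finite inverse second moment, and *singular* if that moment is infinite. The equations (1.2) have a regular root for every $\kappa<1$. For (1.3) with $\eta<1$ there is a critical ratio $\kappa_c<\eta$.

(a) If $\kappa<\kappa_c$, there is a regular root, and it is asymptotically the only one. For coefficients of unit variance, its distance from the true parameter tends to the number $r$ determined by

$$P(|Y|\le q)=m,\qquad E\min(Y^2,q^2)=\frac{\eta m^2r^2}{\kappa},\qquad q\Big(1-\frac{\kappa}{m}\Big)=k,\tag{1.5}$$

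and $m>\kappa/\eta$. Here $r,q>0$ and $Y=U+rZ$, where $U$ is an error and $Z$ an independent standard normal variable.

(b) If $\kappa\ge\kappa_c$, every root is singular, and so is every approximate root.

The critical ratio is found by solving, in turn,

$$q=\frac{k}{1-\eta},\qquad E\min(Y^2,q^2)=r^2P(|Y|\le q),\qquad \kappa_c=\eta\,P(|Y|\le q).\tag{1.6}$$

Thus an efficiency factor turns into a bound on the number of parameters. With signs, normal coefficients, standard normal errors and $k=1$, two observations per parameter are not enough. The precise statement is Theorem 8.1.

For $\eta=1$, the system (1.5) is due to El Karoui *et al.* (2013). It was justified under various conditions by Donoho and Montanari (2016), El Karoui (2018) and Thrampoulidis, Abbasi and Hassibi (2018). See Bellec and Koriyama (2023) for its solvability and Han and Shen (2023) for non-normal designs. All this work concerns convex minimization. Local minima of non-convex risks with normal designs have been treated by the Kac–Rice formula; see Maillard, Ben Arous and Biroli (2020), Asgari, Montanari and Saeed (2025), and Montanari and Saeed (2026). The left side of (1.3), however, is not a gradient and need not be monotone, and the pair $(c,g(c))$ is not jointly normal even if $c$ is normal. We know of no earlier exact asymptotics for such estimating equations.

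The linear part of the phenomenon has a precedent. Akemann, Byun and Kang (2021) found the correlation at which the spectrum of a complex normal cross-covariance matrix reaches the origin, and it agrees with Lemma 3.1(b) below. For the counting of zeros of non-gradient Gaussian fields, see Fyodorov and Khoruzhenko (2016).

Our proof is a first moment argument of Kac–Rice type, with the volume of the set of approximate roots in place of the number of roots. The aim of excluding approximate solutions as well as exact ones is taken from Huang and Sellke (2023). A change of variables evaluates the bound (Section 5), Lindeberg's method removes normality (Section 6), and a degree argument supplies an exact root (Section 8).

**2. Conditions and notation.** We make three groups of assumptions.

(i) *The design.* The $c_{ij}$ are independent copies of a sub-Gaussian variable $c$ with mean 0, variance 1 and a bounded density, and $p/n\to\kappa\in(0,1)$. In particular there is no constant column.

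(ii) *The estimate.* The constant $k>0$ is fixed. The function $g$ is nondecreasing, grows at most linearly, and satisfies $Eg(c)=0$, $Eg(c)^2=1$. Then $\tau=Ec\,g(c)$ lies in $(0,1]$, and $\eta=\tau^2$.

(iii) *The errors.* The $U_i$ are i.i.d. with a bounded density and are independent of the design. Neither symmetry nor moments are required.

By equivariance we take the true parameter to be 0. Let $C=(c_{ij})$, with rows $c_i^T$, and $B=(g(c_{ij}))$. The equations (1.3) read $\Phi(\theta)=0$, where

$$\Phi(\theta)=n^{-1}B^T\psi(U-C\theta).$$

Let $I(\theta)=\{i:|U_i-c_i^T\theta|\le k\}$ be the *middle class* of residuals, and put $m(\theta)=|I(\theta)|/n$. For a set $I$ of rows let $W_I=n^{-1}B_I^TC_I$. Away from the corners of $\psi$, the Jacobian of $\Phi$ is $-W(\theta)$, where $W(\theta)=W_{I(\theta)}$. We write $\mu(W)$ for the empirical distribution of the singular values of $W$.

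A sequence $\theta_n$ is an *approximate root* if $\|\Phi(\theta_n)\|\to0$. For comparison, $\|\Phi(0)\|^2\to\kappa E\psi(U)^2>0$. The sequence is *regular* if every weak limit point $\mu$ of $\mu(W(\theta_n))$ has $\int x^{-2}d\mu<\infty$, and *singular* if none has. For a singular sequence,

$$p^{-1}\operatorname{tr}(W^TW)^{-1}\to\infty,$$

the trace being infinite if $W$ is not invertible. This quantity is the mean square factor by which the linearized equations magnify a perturbation of random direction.

We shall also use a *normal model*, in which $B=\tau C+(1-\eta)^{1/2}C^*$ and all entries of $C$ and $C^*$ are independent standard normal. The letter $K$ denotes constants that may change from line to line. In both models,

$$\|B\|_{\rm op},\ \|C\|_{\rm op}\le Kn^{1/2}\tag{2.1}$$

with probability at least $1-e^{-n}$. For this and the standard concentration inequalities, see Vershynin (2018).

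Other matrix norms are Frobenius norms, and a scalar added to a matrix stands for that multiple of the identity. Our constants do not depend on the particular sequence of sizes with $p/n\to\kappa$. Bounds valid for large $n$ therefore hold uniformly when $o(n)$ rows and columns are deleted.

**3. The matrix $W$.** The middle class depends on the data, so we need to control $W_I$ for all sets $I$ at once. For $m\ge\kappa$ put

$$\Lambda(m)=\int_{m-\kappa}^m\log x\,dx .$$

LEMMA 3.1. *There are distributions $\mu_m$, $0\le m\le1$, weakly continuous in $m$ and otherwise depending only on $\kappa$ and $\eta$, such that the following holds in both models.*

(a) *Let $f$ be bounded and Lipschitz, and let $\varepsilon>0$. For large $n$, with probability at least $1-e^{-n}$,*

$$\Big|\int f\,d\mu(W_I)-\int f\,d\mu_{|I|/n}\Big|\le\varepsilon\qquad\text{for all }I.$$

(b) *$\int x^{-2}d\mu_m<\infty$ if and only if $\eta m>\kappa$.*

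(c) *If $\eta m\ge\kappa$, then $\kappa\int\log x\,d\mu_m\le\kappa\log\tau+\Lambda(m)$.*

PROOF. We use Theorem 3.1 of Bhattacharjee, Bose and Dey (2021). It shows that the singular value distribution of a cross-covariance matrix of independent standardized pairs, with bounded moments of all orders, has a limit that depends only on the correlation and the ratio of dimensions. This defines $\mu_m$ for $m>0$, and $\mu_0$ is the point mass at 0.

By Mirsky's inequality, the sum of the changes in the singular values is at most the nuclear norm of the change in the matrix. Hence passing from $(B,C)$ to $(B',C')$ changes $\int f\,d\mu(W_I)$ by at most

$$\frac{K}{np}\big(\|B-B'\|\,\|C\|+\|B'\|\,\|C-C'\|\big).\tag{3.1}$$

In the same way, adding one row to $I$ changes the expectation of $\int f\,d\mu(W_I)$ by $O(1/n)$. So the expectations converge uniformly in $I$, and $\mu_m$ is continuous.

Write the pair of entries as a function of a standard normal vector, and approximate this function in $L^2$ by a bounded Lipschitz one. By (3.1) and Bernstein's inequality, the resulting error is small for all $I$, both in expectation and outside an event of probability $e^{-n^2/K}$. For the approximating pair, (3.1) shows that $\int f\,d\mu(W_I)$ is a $K/n$-Lipschitz function of the normal variables. Fixed deviations from its mean thus have probability at most $e^{-n^2/K}$. There are only $2^n$ sets $I$, and (a) follows.

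For (b) and (c) we use the normal model. Let $|I|/n\to m$ and $\Sigma=(C_I^TC_I/n)^{1/2}$. We need the following facts about the Marchenko–Pastur law (Bai and Silverstein (2010)). The limiting spectral law of $\Sigma^2$ has inverse moment $1/(m-\kappa)$ if $m>\kappa$, and $\infty$ otherwise. Its logarithmic moment is $\Lambda(m)/\kappa$ if $m\ge\kappa$. If $m>\kappa$, both $\Sigma$ and $\Sigma^{-1}$ stay bounded.

These facts settle the case $\eta=1$, where $W_I=\Sigma^2$. Since $W_I^TW_I\le K\Sigma^2$, they also settle (b) for $m\le\kappa$. Now let $\eta<1$ and $m>\kappa$. In distribution,

$$W_I=a\,(R+p^{-1/2}G)\,\Sigma,\qquad a^2=(1-\eta)p/n,\quad R=\tau\Sigma/a,$$

where $G$ is an independent $p\times p$ standard normal matrix. The limiting spectral law $F$ of $R^2$ satisfies

$$\varrho:=\int t^{-1}dF=\frac{(1-\eta)\kappa}{\eta(m-\kappa)},$$

and $1-\varrho$ has the sign of $\eta m-\kappa$.

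By Dozier and Silverstein (2007, Theorem 1.1), the singular value distribution of $R+p^{-1/2}G$ has a limit $\tilde\mu$. Put $s=\int(x^2+h^2)^{-1}d\tilde\mu$ and $\omega=h(1+s)$ for $h>0$. Their equation for the Stieltjes transform, taken at $-h^2$ for square matrices, is

$$\frac{s}{1+s}=\int\frac{dF(t)}{t+\omega^2}.\tag{3.2}$$

If $\varrho<1$, then $s$ stays bounded as $h\to0$. Conversely, if $s$ stays bounded, then $\omega\to0$ and (3.2) gives $\varrho<1$. As $\Sigma$ and $\Sigma^{-1}$ are bounded, this proves (b).

Next,

$$\int\log(x^2+h^2)\,d\tilde\mu=\int\log(t+\omega^2)\,dF-(\omega-h)^2 .$$

Indeed, by (3.2) both sides have derivative $2(\omega-h)$ in $h$, and their difference vanishes at infinity. Equation (3.2) also gives $h=\omega\big(1-\int(t+\omega^2)^{-1}dF\big)$. If $\varrho\le1$, this forces $\omega\to0$ as $h\to0$, so $\int\log x^2\,d\tilde\mu=\int\log t\,dF$. Finally,

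$$\det(W_I^TW_I+h^2)\le\det\Sigma^2\,\det\big(a^2(R+p^{-1/2}G)^T(R+p^{-1/2}G)+Kh^2\big).$$

Taking logarithms, and letting first $n\to\infty$ and then $h\to0$, gives (c). ∎

So regularity is decided by counting: the middle class must contain more than $p/\eta$ residuals. We also need a crude bound.

LEMMA 3.2. *Given $\kappa_1\in(\kappa,1)$ and $K_0$, there is an $\varepsilon>0$ such that, almost surely for large $n$,*

$$\#\{i:|c_i^Tv|\le\varepsilon\}<\kappa_1n,\qquad\#\{i:|U_i-c_i^T\theta|\le\varepsilon\}<\kappa_1n$$

*whenever $\|v\|=1$ and $\|\theta\|\le K_0$.*

PROOF. A linear combination with unit coefficient vector of independent variables with densities at most $K$ has density at most $2^{1/2}K$ (Rudelson and Vershynin (2015), Theorem 1.2). So all the variables being counted have uniformly bounded densities.

Take a net of mesh $\varepsilon$ with at most $(K/\varepsilon)^p$ points. By (2.1), moving to the nearest net point changes all but $(\kappa_1-\kappa)n/2$ of the variables by at most $K\varepsilon$. On (2.1), a violation therefore has probability at most $(K/\varepsilon)^p2^n(K\varepsilon)^{(\kappa+\kappa_1)n/2}$. This is summable for small $\varepsilon$. ∎

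In the middle class, $|c_i^T\theta|\le k+|U_i|$. Since the empirical law of the $U_i$ is tight, the first bound implies that almost surely

$$\text{for each }\varepsilon>0,\text{ the sets }\{\theta:m(\theta)\ge\kappa+\varepsilon\}\text{ are bounded uniformly for large }n.\tag{3.3}$$

**4. The scalar equations.** For $\eta=1$ we put $\kappa_c=1$.

LEMMA 4.1. *For $\eta<1$, (1.6) determines a unique $\kappa_c\in(0,\eta)$, which increases with $\eta$. For $\eta\le1$, the system (1.5) has a solution with $m\ge\kappa/\eta$ if and only if $\kappa\le\kappa_c$. This solution is unique and continuous in $(\kappa,\eta)$, and $m>\kappa/\eta$ if and only if $\kappa<\kappa_c$.*

PROOF. Put $M=P(|Y|\le q)$ and $V=r^{-2}E\min(Y^2,q^2)$. In the variables $\alpha=q/r$ and $\lambda=1/r$,

$$M=P(|Z+\lambda U|\le\alpha),\qquad V=\int_0^\alpha 2x\,P(|Z+\lambda U|>x)\,dx .$$

Hence the partial derivatives satisfy $M_\alpha,V_\alpha,V_\lambda>0>M_\lambda$.

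Along a level curve $M=m$, as $\lambda$ runs from 0 to $\infty$, $\alpha$ increases to $\infty$. So does $V\ge\alpha^2(1-m)$. At $\lambda=0$ we have $V=E\min(Z^2,\alpha^2)<E|Z|\min(|Z|,\alpha)=m$. Thus each pair $(M,V)$ with $0<M<1$ and $V\ge M$ comes from exactly one $(r,q)$. The dependence is smooth, because

$$M_qV_r-M_rV_q=-r^{-3}(M_\alpha V_\lambda-M_\lambda V_\alpha)<0 .$$

This sign also shows that $q$ increases with $M$ along a curve of slope $dV/dM=\beta$, provided that $V_r<\beta M_r$.

Let $\zeta=E(Z^2;|Y|\le q)$ and $\xi=E(\lambda UZ;|Y|\le q)=\lambda M_\lambda<0$. Differentiation gives

$$rM_r=\zeta-M=-\alpha M_\alpha-\xi,\qquad rV_r=2(\zeta+\xi-V).$$

On the line $V=M$ we obtain

$$r(V_r-M_r)=\xi-\alpha M_\alpha<0 .$$

On the parabola $V=\eta M^2/\kappa$, $M\ge\kappa/\eta$, we have $V\ge M$ and

$$r\big(V_r-2(V/M)M_r\big)=2\xi+2\zeta(1-V/M)<0 .$$

So $q$ increases strictly along both curves.

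If $M\to1$ on either curve, then $\alpha\to\infty$. Since $V$ stays bounded, so does $\lambda$, and $q=\alpha/\lambda\to\infty$. If $M=V\to0$, then $\alpha\to0$ and $M/\alpha\le\alpha\to0$. This forces $\lambda\to\infty$ and $q\to0$.

Hence on the line, $q=q_0(M)$ for an increasing bijection $q_0$ from $(0,1)$ to $(0,\infty)$, and $\kappa_c=\eta\,q_0^{-1}(k/(1-\eta))$. The arc of the parabola is nonempty only if $\kappa<\eta$. On it, $q(1-\kappa/M)$ increases strictly and continuously from $(1-\eta)q_0(\kappa/\eta)$ to $\infty$. All assertions follow. ∎

**5. The volume of approximate roots.** In this section we work in the normal model. To obtain uniqueness later, we treat $d=1$ or $d=2$ parameter vectors together.

Fix non-random *marks* $(u_i,w_i)\in\mathbb R^2$, $i\le n$. The $u_i$ play the role of the errors, and the $w_i$ will be used in Section 7. A *configuration* consists of a $p\times d$ matrix $\Theta$, with rows $\Theta_j^T$, and an $n\times d$ matrix $T$, with rows $t_i^T$. Let $S$ have entries $s_{ia}=\psi(u_i-t_{ia})$. The *defect* $\Delta$ of the configuration is given by

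$$\Delta^2=n^{-1}\|C\Theta-T\|^2+n^{-2}\|B^TS\|^2 .$$

Its *profile* is the triple formed by $\Theta^T\Theta$, the empirical law of the $(u_i,w_i,t_i)$, and the empirical law of the $p^{1/2}\Theta_j$. We compare laws in the bounded Lipschitz metric.

For a triple $(Q,\nu,\pi)$ of this kind, not necessarily empirical, put

$$s_a=\psi(u-t_a),\qquad A=E_\nu ss^T,\qquad m_a=\nu\{|u-t_a|\le k\}.$$

Call the triple *admissible* if $Q$ and $A$ are positive definite and each $m_a\ge\kappa/\eta$. There is then a unique positive definite matrix $\Gamma$ with

$$\Gamma A\Gamma=\eta\kappa\,Q.\tag{5.1}$$

An admissible triple is *typical* if

(T1) under $\nu$, the vector $y=t-\Gamma s$ is $N(0,Q)$ and independent of $(u,w)$;

(T2) $\Gamma$ is diagonal, and its entries satisfy $\gamma_a/(1+\gamma_a)=\kappa/m_a$;

(T3) $\pi=N(0,Q)$.

PROPOSITION 5.1. *Let $(Q,\nu,\pi)$ be admissible but not typical. In the normal model there is a $\delta>0$ such that, for large $n$ and all marks, the probability that some configuration has defect at most $\delta$ and profile within $\delta$ of $(Q,\nu,\pi)$ is at most $e^{-\delta n}$.*

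PROOF. On (2.1), replacing $T$ by $C\Theta$ changes defect and profile by at most $K\delta$. So we consider only configurations $(\Theta,C\Theta)$, and write $\Phi(\Theta)=n^{-1}B^TS$.

We choose constants $h,\varepsilon,\sigma,\delta$ in this order, each sufficiently small in terms of the preceding ones. Let $\varphi$ be the density of a $p\times d$ matrix with independent $N(0,\sigma^2/n)$ entries. Put

$$\mathcal N=\int\varphi(\Phi(\Theta))\,d\Theta,$$

the integral being over those $\Theta$ whose profile is within $\varepsilon$ of $(Q,\nu,\pi)$. We show that a single configuration of the kind in question makes $\mathcal N$ exponentially larger than $E\mathcal N$. Until step (iv), assume that $\nu\{|u-t_a|=k\}=0$ for each $a$.

(i) *The contribution of one configuration.* Let $\Theta$ be such a configuration, and assume (2.1). Let $W_a=W_I$ for $I=\{i:|u_i-t_{ia}|\le k\}$. Perturb $\Theta$ by a random matrix $\Xi$ with independent columns

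$$\xi_a\sim N\big(0,\ \sigma^2n^{-1}(W_a^TW_a+h^2)^{-1}\big).$$

As $\psi$ is piecewise linear, the columns of $\Phi$ satisfy

$$\Phi_a(\Theta+\Xi)=\Phi_a(\Theta)-W_a\xi_a+n^{-1}B^Te_a .$$

Here $|e_{ia}|\le|c_i^T\xi_a|$, and $e_{ia}=0$ unless $|c_i^T\xi_a|$ is at least the distance from $u_i-t_{ia}$ to $\{-k,k\}$.

Each $c_i^T\xi_a$ is normal with variance at most $K\sigma^2/h^2$. The fraction of the $u_i-t_{ia}$ within $\sigma^{1/2}$ of $\pm k$ is arbitrarily small if $\sigma$, and then $\delta$, are small. Hence $E\|e_a\|^2/(n\sigma^2)$ is arbitrarily small. Also $E\|W_a\xi_a\|^2\le\sigma^2$ and $E\|\xi_a\|^2\le\sigma^2/h^2$.

By Markov's inequality, with probability at least $\tfrac12$ the profile of $\Theta+\Xi$ is within $\varepsilon$ of $(Q,\nu,\pi)$ and

$$\|\Phi(\Theta+\Xi)\|^2\le\sum_a\|W_a\xi_a\|^2+\varepsilon\sigma^2 .$$

Comparing $\varphi(\Phi(\Theta+\Xi))$ with the density of $\Xi$ on this set gives

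$$\mathcal N\ge\tfrac12e^{-\varepsilon n}\prod_a\det(W_a^TW_a+h^2)^{-1/2}.$$

The relative sizes of the middle classes are close to the $m_a$. So Lemma 3.1(a) and (c) yield, outside an event of probability $Ke^{-n}$,

$$n^{-1}\log\mathcal N\ge-d\kappa\log\tau-\sum_a\Lambda(m_a)-o(1).\tag{5.2}$$

In this proof $o(1)$ denotes a term that can be made arbitrarily small, for large $n$, by the choice of the constants.

(ii) *The expectation.* Fix $\Theta$, and put $\hat Q=\Theta^T\Theta$, $\hat A=S^TS/n$ and $L=T^TS/n$. The $t_i$ are independent with the $N(0,\hat Q)$ density $\phi_{\hat Q}$. Take an orthonormal basis of $\mathbb R^p$ beginning with the columns of $\Theta\hat Q^{-1/2}$.

Given $T$, the rows of $\Phi$ in this basis are independent and normal. The first $d$ rows have mean matrix $\tau\hat Q^{-1/2}L$ and covariance $(1-\eta)\hat A/n$. The others have mean 0 and covariance $\hat A/n$. With $A'=(1-\eta)\hat A+\sigma^2$, it follows that

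$$E(\varphi(\Phi)\mid T)=\Big(\frac n{2\pi}\Big)^{pd/2}\frac{\exp\{-\frac12n\eta\operatorname{tr}(\hat Q^{-1}LA'^{-1}L^T)\}}{\det(\hat A+\sigma^2)^{(p-d)/2}\,\det(A')^{d/2}}.\tag{5.3}$$

Expanding $\|\hat Q^{-1/2}(\tau LA'^{-1/2}+\tau^{-1}\Gamma A'^{1/2})\|^2\ge0$ gives

$$-\eta\operatorname{tr}(\hat Q^{-1}LA'^{-1}L^T)\le2\operatorname{tr}(\hat Q^{-1}L\Gamma)+\eta^{-1}\operatorname{tr}(\hat Q^{-1}\Gamma A'\Gamma).$$

For $y_i=t_i-\Gamma s_i$ we have

$$\sum y_i^T\hat Q^{-1}y_i=\sum t_i^T\hat Q^{-1}t_i-2n\operatorname{tr}(\hat Q^{-1}L\Gamma)+n\operatorname{tr}(\hat Q^{-1}\Gamma\hat A\Gamma).$$

So the exponential in (5.3), multiplied by $\prod\phi_{\hat Q}(t_i)$, is at most

$$\prod\phi_{\hat Q}(y_i)\ \exp\Big\{\frac n{2\eta}\operatorname{tr}\big(\hat Q^{-1}\Gamma(\hat A+\sigma^2)\Gamma\big)\Big\}.$$

On the domain of integration, (5.1) shows that the last exponent is $n(d\kappa/2+o(1))$.

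Now change variables from $t_i$ to $y_i$. The map $t\mapsto\Gamma^{-1}t-s$ is the Lipschitz gradient of a strongly convex function, so $t\mapsto y$ is a bi-Lipschitz bijection. Its Jacobian determinant is $\det(1+\Gamma D)$, where $D$ is diagonal with entries $D_a=1\{|u-t_a|\le k\}$. On the domain of integration, the average of the logarithms of these determinants is $E_\nu\log\det(1+\Gamma D)+o(1)$.

Finally, compare Lebesgue measure in $\Theta$ with the law that makes the $p^{1/2}\Theta_j$ independent $N(0,Q)$. On the domain of integration their ratio is $(2\pi e/p)^{pd/2}(\det Q)^{p/2}e^{o(1)n}$.

We collect the factors and use $\det Q/\det A=(\det\Gamma)^2/(\eta\kappa)^d$. The result is

$$n^{-1}\log E\mathcal N\le-d\kappa\log\tau-\Lambda^*+n^{-1}\log\Pi+o(1),\tag{5.4}$$

where

$$\Lambda^*=E_\nu\log\det(1+\Gamma D)-\kappa\log\det\Gamma+d\kappa(\log\kappa-1).$$

Here $\Pi$ is the probability that the profile is within $\varepsilon$ of $(Q,\nu,\pi)$ when the $p^{1/2}\Theta_j$ are independent $N(0,Q)$ and, given these, the $y_i$ are independent $N(0,\hat Q)$.

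(iii) *Comparison.* If $\Gamma$ is diagonal, direct calculation gives

$$\Lambda^*-\sum_a\Lambda(m_a)=\sum_am_a\operatorname{kl}\Big(\frac\kappa{m_a},\frac{\gamma_a}{1+\gamma_a}\Big),$$

where kl is the Kullback–Leibler divergence between Bernoulli laws. If $d=2$ and $\Gamma$ is not diagonal, note that

$$\det(1+\Gamma D)=1+\Gamma_{11}D_1+\Gamma_{22}D_2+D_1D_2\det\Gamma .$$

Replace $\Gamma$ by the multiple of its diagonal part that has the same determinant. Both diagonal entries decrease, so $\Lambda^*$ decreases strictly. Thus $\Lambda^*\ge\sum\Lambda(m_a)$ always, with equality only under (T2).

If (T1) fails, there is a bounded Lipschitz function $f(u,w,y)$ whose integral in $y$ against $N(0,Q)$ vanishes for all $(u,w)$, while $E_\nu f>0$. Hoeffding's inequality, applied to $\sum f(u_i,w_i,y_i)$, gives $\Pi\le e^{-\beta n}$, with $\beta>0$ independent of the small constants. The same holds if (T3) fails.

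In every case (5.2) exceeds (5.4) by a positive constant, and Markov's inequality gives the assertion.

(iv) *Mass at the corners.* Suppose that $\nu\{|u-t_a|=k\}=\beta>0$ for some $a$. If the configuration exists and (2.1) holds, then $\|\Phi\|\le K\sigma$ on a ball of radius $\sigma$ around it. Hence $\mathcal N\ge e^{-Kn}$.

On the other hand, a profile within $\varepsilon$ has at least $\beta n/2$ of the $t_{ia}$ within $\varepsilon^{1/2}$ of $u_i\pm k$. Bounding the exponential in (5.3) by 1 gives $E\mathcal N\le e^{Kn}\varepsilon^{\beta n/4}$. The constants $K$ do not depend on $\varepsilon$ or $\sigma$, so Markov's inequality applies again. ∎

**6. Non-normal coefficients.** We return to $B=(g(c_{ij}))$. We apply Lindeberg's method (compare Chatterjee (2006)) in a multiplicative form, so that exponentially small probabilities survive.

PROPOSITION 6.1. *Proposition 5.1 holds under conditions (i) and (ii) of Section 2, if only configurations with $\max|\Theta_{ja}|\le n^{-7/15}$ are considered.*

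PROOF. Let $\delta_0\le1$ be the constant of Proposition 5.1, and put $\beta=\delta_0^2/4$. Let $\mathcal A$ be the non-random set of configurations that satisfy the bound on the entries, have profile within $\delta_0/2$ of the given triple, and have $\|T\|\le Kn^{1/2}$. On (2.1), the last restriction is automatic when the defect is at most 1.

Put $\ell(x)=x^2/(1+n^{-2/15}x^2)$. Let $H$ be the sum of $\ell$ over all entries of $C\Theta-T$ and of $n^{-1/2}B^TS$. Then $H\le n\Delta^2$, and $\ell(x)\ge\frac12\min(x^2,n^{2/15})$.

Consider first the normal model, and suppose that (2.1) holds and that $H\le\beta n$ for a member of $\mathcal A$. At most $n^{13/15}$ entries exceed $n^{1/15}$ in absolute value. Delete the observations and parameters to which they belong.

The deleted part of $\Theta$ has squared norm $O(n^{-1/15})$, and the deleted part of $S$ has squared norm $o(n)$. What remains is a configuration for the smaller design, with $\Delta^2\le2\beta+o(1)<\delta_0^2$ and profile within $\delta_0$. There are $e^{o(n)}$ possible deletions. So Proposition 5.1 gives, in the normal model,

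$$E\exp(-\inf_{\mathcal A}H)\le2e^{-\beta n}.\tag{6.1}$$

Let $\mathcal A_0\subset\mathcal A$ be a net of mesh $\delta\le\delta_0/2$ for the distance $\|\Theta-\Theta'\|+n^{-1/2}\|T-T'\|$, with $e^{O(n)}$ points. Take $\delta$ so small that, on (2.1), a member of $\mathcal A$ with defect at most $\delta$ has a neighbour in $\mathcal A_0$ with $H\le\beta n/4$. Choose a constant $b\ge1$ with $|\mathcal A_0|^{1/b}\le e^{\beta n/4}$, and put

$$\Psi=\Big(\sum_{\mathcal A_0}e^{-bH}\Big)^{1/b}.$$

By (6.1), $E\Psi\le2e^{-3\beta n/4}$ in the normal model.

Regard $\Psi$ as a function of one pair $x=(C_{ij},B_{ij})$. We have $|\ell'|\le n^{1/15}$, while $\ell''$ and $\ell'''$ are bounded. So the partial derivatives of $H$ of order $l=1,2,3$ are $O(n^{-2l/5})$, and the same follows for $\log\Psi$. Therefore

$$|\partial^3\Psi(x)|\le Kn^{-6/5}\Psi(x),\qquad|\log\Psi(x)-\log\Psi(0)|\le Kn^{-2/5}\|x\| .$$

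The pairs in the two models are sub-Gaussian and have the same first and second moments. By Taylor's formula, exchanging one pair multiplies $E\Psi$ by at most $1+Kn^{-6/5}$. Exchanging all $np$ pairs multiplies it by at most $e^{o(n)}$.

Thus, in the actual model,

$$P\big(\min_{\mathcal A_0}H\le\beta n/4\big)\le e^{\beta n/4}E\Psi\le e^{-\beta n/2+o(n)}.$$

Decreasing $\delta$ if necessary completes the proof. ∎

**7. Identification of the roots.** For $0\le z\le1$, let $g_z$ be $(1-z)x+zg(x)$, scaled to unit variance. It satisfies condition (ii), and its efficiency $\eta_z\ge\eta$ is continuous in $z$. Let $B^z$ and $\Phi^z$ be the corresponding matrix and function. On (2.1), $\|B^z-B^{z'}\|_{\rm op}\le K|z-z'|n^{1/2}$.

Proposition 6.1 does not cover large coordinates of $\theta$. We shall absorb these into the errors and then show that they are negligible.

(i) *Preparations.* Fix an integer $K_0$. Let $\mathcal F$ be the family of pairs $(J,\vartheta)$, where $J$ is a set of at most $n^{19/20}$ columns, $\vartheta\in(n^{-1}\mathbb Z)^J$ and $\|\vartheta\|\le K_0$. Then $|\mathcal F|=e^{o(n)}$. Given such a pair and $z$, remove the columns $J$ from the design and use the marks

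$$u=U-C_J\vartheta,\qquad w=B^z_J\vartheta .$$

Here the subscript selects columns. The marks are independent of the remaining columns, so Proposition 6.1 applies conditionally on them.

Fix $z$ and a triple that is admissible but not typical for $\eta_z$. By the Borel–Cantelli lemma, the configurations described in Proposition 6.1 are eventually absent for all members of $\mathcal F$ at once. A change in $z$ changes defects and profiles by at most $K$ times as much. So the same event excludes, as limits, a whole neighbourhood of $z$ and the triple. By separability, countably many such neighbourhoods suffice. We conclude that almost surely:

(A) *Suppose that, along a subsequence, $z_n\to z$ and $(J_n,\vartheta_n)\in\mathcal F$, and that we are given configurations with $\max|\Theta_{ja}|\le n^{-7/15}$ and defects tending to 0. Then every limit of their profiles that is admissible for $\eta_z$ is typical.*

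Bernstein's inequality and the union bound give two further almost sure statements, uniformly over $\mathcal F$:

$$n^{-2}\|(B^z_{J^c})^T\psi(u)\|^2-\kappa n^{-1}\|\psi(u)\|^2\to0,\tag{7.1}$$

$$n^{-1}\sum_iw_if(u_i)-Ew_1f(u_1)\to0,\qquad f(u)=E\psi\Big(\frac{u+rZ}{1+\gamma}\Big).\tag{7.2}$$

They hold first for rational $z$ and rational $r,\gamma>0$. By continuity they hold for all $r,\gamma>0$, uniformly in $z$. We work on the event where all this holds for every $K_0$.

(ii) *The limiting profile.* Suppose that, along a subsequence,

$$z_n\to z,\qquad\|\theta_n\|=O(1),\qquad\|\Phi^{z_n}(\theta_n)\|\to0,\qquad\liminf m(\theta_n)\ge\kappa/\eta_z.\tag{7.3}$$

We suppress the index $n$. Let $J=\{j:|\theta_j|>n^{-7/15}\}$, so that $|J|=O(n^{14/15})$, and let $\vartheta$ be $\theta_J$ rounded to the grid. The configuration $(\theta_{J^c},C_{J^c}\theta_{J^c})$ has defect tending to 0. Its profiles are tight, and we pass to a limit $(r^2,\nu,\pi)$.

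The empirical law of the residuals tends to the law of $u-t$ under $\nu$. Hence $m:=m_1\ge\kappa/\eta_z$, and $A>0$ by Lemma 3.2. If $r$ were 0, we would have $\|T\|^2=o(n)$, and the left side of (7.1) would tend to $-\kappa A$. So the limit is admissible, and by (A) it is typical. Solving $s=\psi(u-y-\gamma s)$ gives

$$s=\psi\Big(\frac{u-y}{1+\gamma}\Big),\qquad t=y+\gamma s.\tag{7.4}$$

(iii) *The large coordinates.* The equations with $j\in J$ have not yet been used. They give

$$n^{-1}\sum_i w_is_i=\vartheta^T\Phi^{z_n}_J(\theta)+o(1)\to0 .$$

Since $\|w\|^2=O(n)$, we may pass to the limit, and (T1) gives $0=E_\nu ws=E_\nu wf(u)$. By (7.2), $Ew_1f(u_1)\to0$.

Put $v=\sum_J\vartheta_jc_{1j}$ and $\chi(x)=-Ef(U-x)$. The function $\chi$ has a continuous, strictly positive derivative. Let $v^{(j)}$ be $v$ with $c_{1j}$ replaced by an independent copy $c'$. Then

$$-Ew_1f(u_1)=\tfrac12\sum_{j\in J}E\,\vartheta_j\big(g_{z_n}(c_{1j})-g_{z_n}(c')\big)\big(\chi(v)-\chi(v^{(j)})\big).$$

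Each integrand is nonnegative, because $g_{z_n}$ is monotone. Restrict it to the event where $|c_{1j}|,|c'|\le K$ and $|v-\vartheta_jc_{1j}|\le2K_0$. The last condition is independent of the others and has probability at least $\frac34$. On this event $\chi'$ is bounded below between $v$ and $v^{(j)}$. Also, for large $K$ and all $z$,

$$E\big[(g_z(c)-g_z(c'))(c-c');\ |c|,|c'|\le K\big]\ge\tau .$$

So the sum is at least a positive constant times $\|\vartheta\|^2$. Hence $\|\theta_J\|\to0$.

It follows that $\|\theta\|\to r$ and that $u$ has the law of $U$. By (7.4), the limiting law of the residuals is that of

$$Y-\gamma\,\psi\big(Y/(1+\gamma)\big),\qquad Y=U+rZ.\tag{7.5}$$

It has a density bounded by $K(1+\gamma)$. So $m(\theta)\to m=P(|Y|\le q)$, where $q=k(1+\gamma)$.

Condition (T2) is now the third equation of (1.5). Since $A=E\min(Y^2,q^2)/(1+\gamma)^2$, equation (5.1) is the second, with $\eta_z$ for $\eta$. By Lemma 4.1, the limit does not depend on the further subsequence chosen.

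(iv) *Two roots.* Let $m>\kappa/\eta_z$. Suppose that $\theta$ and $\theta'$ both satisfy (7.3), with the same $z_n$, and that $\|\theta-\theta'\|$ has a positive limit. Delete the large coordinates of both, take $\vartheta=0$, and pass to a limiting profile with $d=2$.

The diagonal entries of $Q$ are equal, and so are those of $A$. As $\theta-\theta'\not\to0$, a singular $Q$ or $A$ would mean that $t_1=-t_2$, $s_1=-s_2$ or $s_1=s_2$ almost surely under $\nu$. The first two are impossible, because $E(s_a\mid u)=f(u)$ and $E(t_a\mid u)=\gamma f(u)$ for both $a$, and $f(U)\ne0$. The third gives $t_1=t_2$ on a set of measure $m>\kappa$, contrary to Lemma 3.2.

So the limit is admissible, hence typical, and $\Gamma$ is $\gamma$ times the identity. By (5.1),

$$\gamma^2E(s_1-s_2)^2=\eta_z\kappa\,E(y_1-y_2)^2>0 .$$

For a centered normal pair with equal variances and correlation $\varrho$, and a Lipschitz function $F$,

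$$E\big(F(y_1)-F(y_2)\big)^2\le E(y_1-y_2)^2\,EF'(y_1)^2 .$$

This follows from the Hermite expansion and $1-\varrho^l\le l(1-\varrho)$. (A stability condition of the same kind governs the iteration of Bolthausen (2014).) Applying it to (7.4), conditionally on $u$, gives

$$\eta_z\kappa\le\Big(\frac\gamma{1+\gamma}\Big)^2m=\frac{\kappa^2}m,$$

which contradicts $m>\kappa/\eta_z$. We have proved the following.

PROPOSITION 7.1. *Almost surely, the following holds along every subsequence satisfying (7.3). The system (1.5), with $\eta_z$ for $\eta$, has a solution with $m\ge\kappa/\eta_z$, and $m(\theta_n)\to m$, $\|\theta_n\|\to r$. The empirical law of the $p^{1/2}\theta_{nj}$ tends to $N(0,r^2)$, and that of the residuals tends to the law of (7.5), with $\gamma=\kappa/(m-\kappa)$. If $m>\kappa/\eta_z$, the distance between any two such sequences with the same $z_n$ tends to 0.*

**8. Existence of a regular root.** Let $\kappa<\kappa_c$. By Lemma 4.1, for every $z\in[0,1]$ the system (1.5) has a solution with $m_z>\kappa/\eta_z$, and it is continuous in $z$. We deform (1.2) into (1.3) and show that the root cannot be lost on the way.

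Let $m_\varepsilon(\theta)$ be the average over the residuals of a continuous function lying between the indicators of $[-k+\varepsilon,k-\varepsilon]$ and $[-k,k]$. The laws (7.5) have densities bounded uniformly in $z$. So we can fix $\varepsilon>0$ such that (7.3) always implies

$$\lim m_\varepsilon(\theta_n)\ge m_z-K\varepsilon>\kappa/\eta_z+\varepsilon.\tag{8.1}$$

Consider the relatively open set

$$\Omega=\{(z,\theta)\in[0,1]\times\mathbb R^p:\ m_\varepsilon(\theta)>\kappa/\eta_z+\varepsilon\},$$

with sections $\Omega_z$. By (3.3) it is bounded, uniformly for large $n$. For large $n$, $\Phi^z(\theta)$ has no zero on its relative boundary, since a sequence of such zeros would have a subsequence satisfying (7.3) and violating (8.1). Hence the Brouwer degree of $-\Phi^z$ on $\Omega_z$ does not depend on $z$ (for degree theory see Deimling (1985)).

It remains to compute the degree at $z=0$, where $B^0=C$. Put $t=C\theta$ and fix a level $K_1$. Then

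$$-n\,\theta^T\Phi^0(\theta)=\sum_it_i\psi(t_i-U_i)\ge k\sum_i|t_i|-2k\sum_{|U_i|>K_1}|t_i|-2k(K_1+k)n .$$

By Lemma 3.2, $\sum|t_i|$ is at least a positive constant times $n\|\theta\|$. By Schwarz's inequality and (2.1), the sum over $|U_i|>K_1$ is less than a quarter of this if $K_1$ is large. So $-\theta^T\Phi^0(\theta)>0$ outside a fixed ball, and the degree on that ball is 1.

As $-\Phi^0$ is the gradient of a convex function, its zeros form a nonempty compact convex set. At an extreme point, at least $p$ residuals are in the middle class. Otherwise we could move $\theta$ in two opposite directions without changing any Winsorized residual.

These extreme points therefore satisfy (7.3) with $\eta_0=1$, and by (8.1) they lie in $\Omega_0$ for large $n$. The set of zeros is connected and misses the boundary of $\Omega_0$, so all of it lies in $\Omega_0$. The degree on $\Omega_0$ is thus 1, and (1.3) has a root in $\Omega_1$.

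THEOREM 8.1. *Assume conditions (i)–(iii) of Section 2, and let $\theta^0$ be the true parameter. Let $\kappa_c$ be given by (1.6) if $\eta<1$, and let $\kappa_c=1$ if $\eta=1$. Almost surely the following holds.*

(a) *Let $\kappa<\kappa_c$, and let $(m,r,q)$ be the solution of (1.5) with $m>\kappa/\eta$. For large $n$, (1.3) has a root. Let $\hat\theta$ be a root with the largest middle class. Then $\hat\theta$ is regular,*

$$m(\hat\theta)\to m,\qquad\|\hat\theta-\theta^0\|\to r,$$

*and the empirical law of the $p^{1/2}(\hat\theta_j-\theta^0_j)$ tends to $N(0,r^2)$. Every regular approximate root satisfies $\|\theta_n-\hat\theta\|\to0$. Every approximate root with $\liminf\|\theta_n-\hat\theta\|>0$ is singular.*

(b) *If $\kappa\ge\kappa_c$, every approximate root is singular.*

PROOF. By Lemma 3.1, along any subsequence with $m(\theta_n)\to m'$ we have $\mu(W(\theta_n))\to\mu_{m'}$. This limit has a finite inverse second moment if and only if $m'>\kappa/\eta$. In that case $\theta_n$ is bounded by (3.3), so an approximate root satisfies (7.3) with $z_n=1$.

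In case (b), Proposition 7.1 would then give a solution of (1.5) with $m=m'>\kappa/\eta$, which Lemma 4.1 excludes. In case (a), the root in $\Omega_1$ shows that $\liminf m(\hat\theta)>\kappa/\eta$. All assertions now follow from Proposition 7.1. ∎

REMARK 1. The triple $(m,r,q)$ also solves (1.5) when $(\kappa,\eta,k)$ is replaced by $(\kappa/\eta,1,k')$, where

$$k'=k\,\frac{\eta m-\kappa}{\eta(m-\kappa)}.$$

So $\hat\theta$ has the limiting error of the ordinary estimate (1.2), computed from $\eta n$ observations with the constant $k'\le k$. If $\eta<1$ and $\kappa$ increases to $\kappa_c$, then $k'\to0$ while $r$ stays finite. Regularity is lost exactly when the equivalent ordinary estimate reaches the $L_1$ end of Huber's family.

REMARK 2. Let $n_0$ be the size of the middle class at $\hat\theta$. By (5.1) and (T2), in case (a),

$$\frac{p\sum_i\psi(X_i-c_i^T\hat\theta)^2}{\eta\,(n_0-p)^2}\to r^2 .$$

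Thus both the error and the criterion $\eta n_0>p$ can be read off the residuals, without knowledge of the error law.

REMARK 3. Part (b) is not due to a lack of roots. If $g$ is strictly increasing, a root exists almost surely whenever $n\ge p$. Indeed, the entries of $B$ then have no atoms. So almost surely any $p$ rows of $C$ are linearly independent, and no $p-1$ rows of $B$ span a signed sum of all the remaining rows. The zeros of $B^T\psi(\lambda U-C\theta)$, $0\le\lambda\le1$, are therefore bounded: along an unbounded sequence with convergent direction, all but $p-1$ of the Winsorized residuals would equal $\pm k$. At $\lambda=0$ the map is odd, and Borsuk's theorem gives a nonzero degree.

REMARK 4. Several matters are left open. Regularity allows $o(p)$ exceptional singular values. The theorem does not exclude additional singular roots below $\kappa_c$, does not give the error of singular roots, and provides no algorithm for finding $\hat\theta$. It determines the price of modifying correct coefficients; the protection obtained against wrong ones is a separate question.

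**9. Numerical results.** For standard normal errors, (1.6) reduces to one equation. Put $P_\alpha=P(|Z|\le\alpha)$ and $A_\alpha=E\min(Z^2,\alpha^2)$. Then

$$\kappa_c=\eta P_\alpha,\qquad\text{where}\qquad\frac{\alpha^2}{1-A_\alpha/P_\alpha}=\frac{k^2}{(1-\eta)^2}.\tag{9.1}$$

Table 1 was computed from (9.1). The coefficients and $g$ are understood to be standardized.

TABLE 1
*Critical ratio $\kappa_c$, standard normal errors*

| law of the coefficients | $g$ | $\eta$ | $k=0.5$ | $k=1.0$ | $k=1.5$ |
|---|---|---|---|---|---|
| normal | centered distribution function | .955 | .91 | .94 | .95 |
| normal | sign | .637 | .37 | .48 | .54 |
| $.85N(0,1)+.15N(0,9)$ | sign | .489 | .23 | .33 | .38 |

The rank-like modification of normal coefficients is nearly harmless. Signs need about two observations per parameter, or more. With the contaminated coefficients, where a modification is most tempting, they need between about two and a half and four and a half.
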